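# SHARING THE NONLINEAR RESPONSE ACROSS TRAINING DATA REPLACEMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training data attribution uses one recorded run to predict the outcomes of many changes to the training set. A single backward sweep gives the linear effect of all $K$ candidate replacements. Corrections for the nonlinear remainder, however, are usually computed one candidate at a time. We ask how far these corrections can be shared when the loss derivatives are bounded in operator norm and accessed through derivative–vector products. The second-order term needs a number of sweeps independent of $K$. We show that the third-order term has an intermediate cost. For a fixed number of training steps, estimating it with mean absolute error $\varepsilon$ takes $\min\{K,(K/\varepsilon^2)^{2/3}\}$ queries, up to logarithmic factors. Our estimator, GRAMPOOL, probes a shared response subspace and pools candidates in its orthogonal complement. It requires neither convexity nor low rank. The matching lower bound covers all adaptive randomized algorithms, including those that leave the recorded path, and holds for strongly convex training. Consequently, the optimal error for complete replacements stalls over a wide range of budgets and falls again only after about $K^{2/3}$ queries. At higher orders, the required power of $K$ tends to one.

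## 1 INTRODUCTION

Training data attribution estimates what a model would have learned from different data (Koh & Liang, 2017; Hara et al., 2019). It is useful when many candidate changes can be assessed for much less than the cost of retraining each. We study this saving for $K$ example replacements and one evaluation loss.

Reverse differentiation through training gives every candidate's first-order effect in one sweep (Hara et al., 2019; Ilyas & Engstrom, 2025). PathGram approximates the parameter responses through a shared Hessian eigenspace and adds a quadratic loss readout (Anonymous, 2027). Its error study finds that the largest discrepancy lies between the tangent and the complete replacement. On Swin-T, this component has normalized size 0.0824, against 0.0125 for shared propagation and 0.00013 for the readout. The proposed refinement reduces it using four new full gradients per candidate.

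Thus the linear response is shared, while the correction for the dominant error costs $4K$ gradients. The same work proves that a single replacement can require many off-path queries, but does not consider whether one query can serve several replacements. We ask: **how much of the nonlinear response can candidates share?**

The answer depends on the order of the response (Table 1). Our contributions are:

- We estimate all third-order effects with error $O(K^{1/2}m^{-3/4})$ from $O(m)$ sweeps, in any parameter dimension (Theorem 2). To our knowledge, the previous worst-case cost under operator-norm assumptions was of order $K$ sweeps.
- We prove a matching lower bound, up to logarithms, for a fixed number of training steps. At order $r$, we also show that nearly $K^{1-2/r}$ queries are necessary (Theorem 3).
- We determine the optimal error for complete replacements, up to logarithms and a fourth-order remainder. This error has a plateau that ends near $K^{2/3}$ queries (Corollary 4).

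Table 1: **Queries needed for all $K$ candidates.** The mean absolute error $\varepsilon$ is small, the number of steps is fixed, and constants and logarithms are omitted. The first two rates have close precedents (Section 2).

| Order | Upper bound | Lower bound |
|---|---|---|
| 1 | $1$ | $1$ |
| 2 | $\min\{K,\varepsilon^{-2}\}$ | $\min\{K,\varepsilon^{-2}\}$ |
| 3 | $\min\{K,(K/\varepsilon^2)^{2/3}\}$ | $\min\{K,(K/\varepsilon^2)^{2/3}\}$ |
| $r\ge4$ | $K$ | $K^{1-2/r}$ |

## 2 RELATED WORK

**Finite data changes.** The higher-order infinitesimal jackknife expands an estimator in its data weights (Giordano et al., 2019). DeltaGrad refreshes gradients along each modified trajectory (Wu et al., 2020). Iterative approximate cross-validation maintains a linearized trajectory for each omitted example (Luo et al., 2023). These methods either apply derivatives separately for each change or form them explicitly.

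**Sketched attribution.** Chen et al. (2026) share first-order replays across evaluation queries. Gunn (2026) sketches Taylor coefficients of every order using random complex data weights, without knowing the evaluation loss in advance. With $m$ probes, the variance bound at order $r$ is $4^r/m$ times the squared Frobenius norm of the entire coefficient tensor. That squared norm can be of order $K^r$ in our setting, so the bound gives no worst-case saving here.

**Diagonal estimation.** Random probes estimate matrix diagonals (Bekas et al., 2007), and Amsel et al. (2024) prove query lower bounds covering that problem. Curvature propagation estimates Hessian diagonals by injecting noise into a backward pass (Martens et al., 2012). Our second-order estimator is a variant of this idea, and we claim no novelty for its rate. Tensor diagonal estimators have variance governed by the off-diagonal entries (Verma et al., 2025). We combine deflation, as in Hutch++ and Diag++ (Meyer et al., 2021; Baston & Nakatsukasa, 2022), with signed hashing (Charikar et al., 2002).

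**Query lower bounds.** Signals planted in Gaussian noise are a standard source of matrix–vector lower bounds (Simchowitz et al., 2018). Product queries add a difficulty, because nearly dependent queries can span directions far from every query. Meyer et al. (2025) assume that the queries are well conditioned. We avoid such an assumption by counting polynomial sign patterns (Warren, 1968). Zhang & Kileel (2023) give related covering bounds for rational maps.

## 3 PROBLEM SETUP

Let $F$ be the training objective on $\mathbb R^p$ and $L_Q$ the evaluation loss. Candidate $i\in[K]$ changes $F$ to $F+\gamma D_i$, where $0<\gamma\le1$. From a fixed initialization, run $T\ge2$ full-batch steps of size $\eta=1/T$:

$$w_{t+1}^{(i,\alpha)}=w_t^{(i,\alpha)}-\eta\nabla(F+\alpha D_i)\big(w_t^{(i,\alpha)}\big),\qquad f_i(\alpha)=L_Q\big(w_T^{(i,\alpha)}\big).\tag{1}$$

The complete replacement effect is $\Delta_i=f_i(\gamma)-f_i(0)$. Its *order-$r$ coefficient* is $f_i^{(r)}(0)$.

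The norm of a multilinear form is its largest absolute value on unit vectors. Fix an integer $k\ge5$. An instance is *admissible* if its losses are smooth and, at every point,

$$\|\nabla^jF\|\le1\quad(2\le j\le k),\qquad \|\nabla^jD_i\|,\ \|\nabla^jL_Q\|\le1\quad(1\le j\le k).$$

The dimension $p$ is unrestricted. Positive constants $c,C,K_0$, and those in $O(\cdot)$, depend only on $k$.

The replacement size $\gamma$ need not vanish as the data grow. Consider logistic regression on $n$ unit feature vectors whose outer products sum to $(n/p)I$. Let $F$ be $\gamma$ times the summed loss and $D_i$ a difference of two example losses. The bounds then hold, up to constants, with $\gamma=p/n$.

A *query* chooses $G\in\{F,L_Q\}$, any point $w$, an order $1\le j\le k$, and vectors $u_1,\dots,u_{j-1}$. It returns $G(w)$ and $\nabla^jG(w)[u_1,\dots,u_{j-1},\cdot]$. Gradients and Hessian–vector products are the cases $j=1,2$. Calls to $D_i$ involve only the changed examples and are counted separately. The mean absolute error (MAE) of estimates $\hat c_i$ of targets $c_i$ is $K^{-1}\sum_i\mathbb E|\hat c_i-c_i|$.

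### 3.1 Why pooled candidates interfere

Suppose that we want $R(z_i,z_i,z_i)$ for $K$ unit vectors spread evenly over $d$ dimensions, where $\|R\|\le1$. The vector $R(u,v,\cdot)$ can be paired with every $z_i$. However, all candidates using this query must accept the same $u$ and $v$.

One option takes $u$ and $v$ to be Gaussian. Averaging $m$ such probes gives variance of order $d/m$. Another divides the candidates into $m$ pools and takes $u$ and $v$ to be signed sums over one pool. Each estimate then contains about $(K/m)^2$ unwanted terms, whose mean square is about $1/d$.

Probing works well in low dimension and pooling in high dimension. Their variances agree at $d=K/\sqrt m$, where both equal $K/m^{3/2}$. We will attain this value for arbitrary responses and show that it cannot be substantially improved.

### 3.2 Expanding a replacement along the recorded path

We first express the coefficients as sums over training steps. Introduce multipliers $\mu_1,\dots,\mu_T$ and define

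$$\mathcal L_0=L_Q(w_T)+\sum_{t<T}\mu_{t+1}^\top\big(w_t-\eta\nabla F(w_t)-w_{t+1}\big),\qquad \mathcal L_i=-\eta\sum_{t<T}\mu_{t+1}^\top\nabla D_i(w_t).$$

The unique stationary point of $\mathcal L_0+\alpha\mathcal L_i$ consists of the path in Eq. (1) and its backpropagated evaluation gradients. Group its variables into blocks $(w_t,\mu_{t+1})$ for $0\le t\le T$, omitting the fixed $w_0$ and the absent $\mu_{T+1}$.

Let $z_{ti}$ be the derivative of block $t$ at $\alpha=0$, and let $Z_t$ have columns $z_{t1},\dots,z_{tK}$. Define probability weights $\pi_t=\eta/2$ for $t<T$ and $\pi_T=1/2$. A *sweep* means $O(T)$ queries.

**Proposition 1 (Stepwise expansion).** *On an admissible instance, $\|z_{ti}\|\le C$, and $|f_i^{(r)}(\alpha)|\le C$ for $1\le r<k$ and $\alpha\in[0,1]$. There are vectors $b_{ti}$, symmetric bilinear forms $S_{ti}$ and symmetric trilinear forms $R_t$, all of norm at most $C$, such that*

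$$f_i''(0)=\sum_t\pi_t\,b_{ti}^\top z_{ti},\qquad f_i'''(0)=\sum_t\pi_t\big[R_t(z_{ti},z_{ti},z_{ti})+S_{ti}(z_{ti},z_{ti})\big].\tag{2}$$

*One sweep gives the base path, its multipliers and every $f_i'(0)$. Afterwards, one sweep computes either $(Z_ty)_{t\le T}$ or $\sum_tZ_t^\top u_t$ for supplied vectors. Evaluating $R_t(u,v,\cdot)$ takes $O(1)$ queries, while $b_{ti}$ and $S_{ti}(u,v)$ take $O(1)$ calls to $D_i$.*

First-order responses therefore determine the third-order loss change. This is an instance of the classical $2n+1$ rule of perturbation theory (see Gonze & Vigneron, 1989). The form $R_t$ is common to all candidates, and $S_{ti}$ is the feedback from the changed example. Appendix A.1 gives the proof.

## 4 THE COST OF SHARING EACH ORDER

We now state the bounds suggested by Section 3.1. Write

$$\psi(m)=\min\{1,\ K^{1/2}m^{-3/4}\}.$$

### 4.1 Matching bounds at third order

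**Theorem 2 (Shared estimation).** *Let $K\ge2$ and $1\le m\le K$. On every admissible instance, GRAMPOOL uses $O(mT)$ queries and estimates the second- and third-order coefficients with MAEs at most $Cm^{-1/2}$ and $C\psi(m)$, respectively. It also uses $O(m+T)$ calls to each $D_i$ and $O(mKTp)$ arithmetic operations.*

If $K\le n$ and a query processes $n$ examples at cost $\Omega(p)$ each, the additional work is within a constant factor of the query cost. In comparison, retraining every candidate takes $KT$ gradient queries.

**Theorem 3 (Limits of sharing).** *Let $K\ge K_0$, $T\ge2$ and $1\le m\le K/\log^2K$. Consider any adaptive randomized algorithm making at most $m$ queries.*

1. *If it estimates the third-order coefficients, its MAE is at least $c\,\psi(m\log^2K)$ on some admissible instance.*
2. *If it estimates the order-$r$ coefficients, where $2\le r<k$, its MAE on some admissible instance is at least*
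$$c\min\Big\{1,\ \Big(\frac{K^{1-2/r}}{m\log K}\Big)^{1/2}\Big\}.$$

*In these instances, $F$ is $1/4$-strongly convex. The functions $D_i$ and $L_Q$ are linear and known to the algorithm.*

Equation (2) gives all third-order coefficients exactly in $O(K)$ sweeps. For fixed $T$ and $\varepsilon\le c$, their query complexity is therefore $\min\{K,(K/\varepsilon^2)^{2/3}\}$, up to a factor $O(\log^2K)$. Since $k$ is arbitrary, part 2 also excludes any single exponent below one that works for all orders.

The proof hides one sign per candidate in a Gaussian tensor. Its main step shows that *every* set of $m$ queries measures a subspace nearly orthogonal to at least half of the candidates (Lemma 6). This includes queries chosen with full knowledge of the candidates. Because $L_Q$ is linear, the difficulty comes entirely from the training path.

### 4.2 How accurately can complete replacements be predicted?

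**Corollary 4 (Complete replacements).** *Let $\mathcal E(m)=\gamma^2m^{-1/2}+\gamma^3\psi(m)$. In the range of Theorem 2, $O(mT)$ queries predict all $\Delta_i$ with MAE at most $C(\mathcal E(m)+\gamma^4)$. In the range of Theorem 3, every algorithm making $m$ queries has worst-case MAE at least $c\,\mathcal E(m\log^2K)-C\gamma^4$.*

Fix $T$ and a small $\gamma$, and let $K$ be large. The optimal error first falls as $\gamma^2/\sqrt m$. It then remains of order $\gamma^3$ from about $\gamma^{-2}$ queries to $K^{2/3}/\log^2K$ queries. It reaches $O(\gamma^4)$ with $O((K/\gamma^2)^{2/3})$ queries, which is still a vanishing number per candidate.

## 5 THE GRAMPOOL ESTIMATOR

For the second-order coefficients, draw $t\sim\pi$ and a standard Gaussian vector $\omega$. One sweep gives $(b_{ti}^\top\omega)(\omega^\top z_{ti})$ for every $i$. We average $m$ independent draws.

For the third-order coefficients, return zero if $m<K^{2/3}$. Otherwise set $q=\lceil K/\sqrt m\rceil$, so that $2\le q\le m$, and apply the following three steps.

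### 5.1 Splitting the responses

Draw a standard Gaussian matrix $\Omega\in\mathbb R^{K\times2q}$. Using $2q$ sweeps, compute the orthogonal projector $P_t$ onto the range of $Z_t\Omega$ for every $t$. Write

$$h_{ti}=P_tz_{ti},\qquad e_{ti}=(I-P_t)z_{ti}.$$

These vectors are never formed for individual candidates. The split resembles PathGram's, but its subspace approximates the leading directions of the response Gramian $Z_tZ_t^\top/K$. Suppressing subscripts, symmetry gives

$$\begin{aligned}R(z,z,z)&=R(h,z,z)+R(h,e,z)+R(h,e,e)+R(e,e,e),\\ S(z,z)&=S(h,z)+S(h,e)+S(e,e).\end{aligned}\tag{3}$$

### 5.2 Probing the shared subspace

Each of the five terms containing $h$ has the form $B(P_tz_{ti},Qz_{ti})$. Here $B$ is $S_{ti}$ or $R_t(\cdot,\cdot,Q'z_{ti})$, and $Q,Q'\in\{I,I-P_t\}$. Draw $t\sim\pi$ and independent standard Gaussian vectors $\omega,\omega'$, and compute

$$(\omega^\top P_tz_{ti})\,(\omega'^\top Qz_{ti})\,B(P_t\omega,\omega').\tag{4}$$

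Products with $Z_t^\top$ give the first two factors for all candidates. The last factor is either a call to $S_{ti}$ or entry $i$ of $Z_t^\top Q'R_t(P_t\omega,\omega',\cdot)$. We average $m$ independent draws for each term.

### 5.3 Pooling the orthogonal complement

Assign each candidate independently to one of $m$ pools, uniformly at random. Draw independent uniform signs $\sigma_j,\tau_j$. For the pool $G$ containing $i$, estimate the contribution of $R(e,e,e)$ by

$$\sigma_i\tau_i\sum_t\pi_t\,R_t\Big(\sum_{j\in G}\sigma_je_{tj},\ \sum_{l\in G}\tau_le_{tl},\ e_{ti}\Big).\tag{5}$$

Two sweeps form the signed sums. After evaluating the forms $R_t$, one transposed product gives Eq. (5) for the whole pool.

For $S(e,e)$, draw a second independent assignment, in which $G'$ is the pool containing $i$. Use

$$\sigma_i\tau_i\sum_t\pi_t\,S_{ti}\Big(\sum_{j\in G}\sigma_je_{tj},\ \sum_{l\in G'}\tau_le_{tl}\Big).\tag{6}$$

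The second assignment makes the potentially large terms $S_{ti}(e_{tj},e_{tj})$, $j\ne i$, occur rarely. The final estimate is the sum of Eqs. (5)–(6) and the five averages of Eq. (4). Appendix A.2 bounds its error.

## 6 CONCLUSION

Nonlinear replacement effects can be shared across candidates, at a cost that grows with their order. Third order costs about $K^{2/3}$ queries at fixed accuracy and training length. This exponent comes from balancing random probes against pooled responses, and no adaptive method improves it. The exact exponents at fourth and higher orders remain open.

## AI USE STATEMENT

An AI system developed the results and wrote this paper.

## A PROOFS FOR THE ESTIMATOR

This appendix proves the expansion in Section 3.2 and the guarantee for the estimator in Section 5.

### A.1 Proof of Proposition 1

**Bounds.** Differentiate Eq. (1) $r$ times in $\alpha$, where $1\le r<k$. The highest derivative of $w_t$ is multiplied by a matrix of norm at most $1+2\eta$. Every other term carries a factor $\eta$ and involves only lower derivatives of $w_t$. By induction on $r$,

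$$\|\partial_\alpha^rw_{t+1}\|\le(1+2\eta)\|\partial_\alpha^rw_t\|+C\eta.$$

Since $\eta T=1$, these derivatives are bounded by $C$. The chain rule then bounds $f_i^{(r)}$. The multipliers satisfy

$$\mu_T=\nabla L_Q(w_T),\qquad \mu_t=\big(I-\eta\nabla^2(F+\alpha D_i)(w_t)\big)\mu_{t+1}.$$

The same argument, applied backwards in time, bounds $\mu_t$ and $\partial_\alpha\mu_t$. Hence $\|z_{ti}\|\le C$.

**Identities.** Let $\zeta(\alpha)$ be the stationary point, at which $\mathcal L_0+\alpha\mathcal L_i$ equals $f_i(\alpha)$. Stationarity gives $f_i'(\alpha)=\mathcal L_i(\zeta(\alpha))$. Put $z=\zeta'(0)$ and $H=\nabla^2\mathcal L_0(\zeta(0))$. Differentiating the stationarity equation once and twice at zero gives

$$Hz=-\nabla\mathcal L_i,\qquad H\zeta''=-\nabla^3\mathcal L_0[z,z,\cdot]-2\nabla^2\mathcal L_i\,z.$$

Therefore $f_i''(0)=\nabla\mathcal L_i^\top z$. By symmetry of $H$,

$$f_i'''(0)=\nabla^2\mathcal L_i[z,z]-z^\top H\zeta''=\nabla^3\mathcal L_0[z,z,z]+3\nabla^2\mathcal L_i[z,z].$$

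The terms $\mu_{t+1}^\top(w_t-w_{t+1})$ have zero third derivative. Every other term of $\mathcal L_0$ and $\mathcal L_i$ depends on one block. Dividing the contributions of block $t$ by $\pi_t$ defines $b_{ti}$, $R_t$ and $S_{ti}$ and proves Eq. (2). Each is a sum of $O(1)$ loss derivatives of order at most four, possibly contracted with $\mu_{t+1}$. This gives the stated norms and evaluation costs.

**Sweeps.** Write $A_t=I-\eta\nabla^2F(w_t)$. For a vector with parameter components $x_t$ and multiplier components $\nu_t$, with $x_0=0$, the components of $H(x,\nu)$ are

$$A_tx_t-x_{t+1},\qquad \nabla^2L_Q(w_T)x_T-\nu_T,\qquad A_t\nu_{t+1}-\nu_t-\eta\nabla^3F(w_t)[\mu_{t+1},x_t,\cdot].$$

The first family determines $x$ by forward substitution, and the others determine $\nu$ backwards. Thus $H$ is invertible, and applying $H^{-1}$ takes $O(T)$ queries.

The matrices $Z_t$ are the row blocks of $Z=-H^{-1}[\nabla\mathcal L_1,\dots,\nabla\mathcal L_K]$. Since $H$ is symmetric, a product with $Z$ or $Z^\top$ takes one solve and $O(KTp)$ arithmetic operations. The values $f_i'(0)$ and vectors $\nabla\mathcal L_i$ are computed once, using $O(T)$ calls to each $D_i$. ∎

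### A.2 Proof of Theorem 2

The second-order probe is unbiased by Eq. (2). Its second moment is at most $3\max_t\|b_{ti}\|^2\|z_{ti}\|^2\le C$, which gives MAE at most $Cm^{-1/2}$. For $m<K^{2/3}$, the third-order claim follows from $|f_i'''(0)|\le C$. Assume now that $m\ge K^{2/3}$.

**The complement.** For $q\ge2$, a matrix $A$ and a standard Gaussian $\Omega$ with $2q$ columns, the projector $P$ onto the range of $A\Omega$ satisfies

$$\mathbb E\|(I-P)A\|\le7\|A\|_F/\sqrt q.$$

This is Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both equal to $q$. If $2q$ exceeds the rank of $A$, the residual vanishes almost surely. Setting $s_t=\|(I-P_t)Z_t\|$, we obtain

$$\mathbb Es_t\le C\sqrt{K/q},\qquad \sum_j(y^\top e_{tj})^2\le s_t^2\|y\|^2\quad\text{for all }y.\tag{7}$$

The next two calculations condition on $\Omega$.

**The probes.** Given $t$, Eq. (4) has mean $B(P_tz_{ti},Qz_{ti})$. Its first two factors have bounded sixth moments. Identifying $B$ with its matrix, the third factor is the Gaussian bilinear form $\omega^\top P_tB\omega'$. Its $L^6$ norm is at most $C\|P_tB\|_F\le C\sqrt q$. Hölder's inequality bounds the second moment of Eq. (4) by $Cq$. The five averages therefore contribute MAE at most $C\sqrt{q/m}$.

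**The pools.** Fix $t$ and suppress it. For fixed $i$, the signs $\sigma_i\tau_i\sigma_j\tau_l$ are orthonormal as $(j,l)$ varies, and $(j,l)=(i,i)$ gives the target. The mean squared error of summand $t$ in Eq. (5), before weighting by $\pi_t$, is

$$\sum_{(j,l)\ne(i,i)}\Pr(i,j,l\text{ share a pool})\,R(e_j,e_l,e_i)^2.$$

The probability is $m^{-2}$ for three distinct indices and $m^{-1}$ when exactly two agree. By symmetry and Eq. (7), the average over $i$ is at most

$$\frac1{Km^2}\sum_{j,l}\sum_iR(e_j,e_l,e_i)^2+\frac3{Km}\sum_j\sum_iR(e_j,e_j,e_i)^2\le Cs_t^2\Big(\frac K{m^2}+\frac1m\Big).$$

In Eq. (6), the two assignments are independent. For each $i$, the corresponding mean squared error is at most

$$\frac1{m^2}\sum_{j,l}S_i(e_j,e_l)^2+\frac2m\sum_jS_i(e_i,e_j)^2\le Cs_t^2\Big(\frac K{m^2}+\frac1m\Big).$$

Since $m\le K$, both MAEs are at most $Cs_t\sqrt K/m$. Summing with weights $\pi_t$ and averaging over $\Omega$ bounds their contribution by $CK/(m\sqrt q)$.

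The total MAE is therefore at most

$$C\Big(\sqrt{\frac qm}+\frac K{m\sqrt q}\Big)\le CK^{1/2}m^{-3/4}.$$

The procedure uses $O(q+m)=O(m)$ sweeps. Each $D_i$ is called $O(m)$ times for probing and $O(T)$ times otherwise. Forming and applying the projectors takes $O(Tp(q^2+mq))$ operations, which is within the stated bound. ∎

## B PROOFS OF THE LOWER BOUNDS

We first bound the information available about a hidden tensor and then place that tensor in a training objective. Write $\lambda=\log K$. Throughout, $K$ is sufficiently large, $2\le r<k$ and $1\le M,d\le K$.

We use the following standard facts.

- **Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\sqrt{2u}$ in a given direction with probability at most $e^{-u}$.
- **Gaussian norms.** A standard Gaussian $K\times d$ matrix $G$ satisfies $\mathbb E\sup_{\|y\|=1}\|Gy\|_r\le C(K^{1/r}+\sqrt d)$ by Chevet's inequality (Vershynin, 2018). A standard Gaussian tensor $N\in(\mathbb R^d)^{\otimes r}$ has expected multilinear norm at most $C\sqrt d$ (Tomioka & Suzuki, 2014).
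- **Matrix sums.** For $d_1\times d_2$ matrices $B_j$ and independent standard Gaussians $g_j$,
$$\mathbb E\Big\|\sum_jg_jB_j\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_jB_j^\top B_j\Big\|,\Big\|\sum_jB_jB_j^\top\Big\|\Big\}^{1/2}.$$
Independent positive-semidefinite $d_1\times d_1$ matrices $Y_i$ of norm at most one satisfy $\mathbb E\|\sum_iY_i\|\le2\|\sum_i\mathbb EY_i\|+\log d_1$ (Tropp, 2015, Theorems 4.1.1 and 5.1.1).
- **Sign patterns.** A list of $S$ polynomials of degree at most $D$ in $n_0$ real variables takes at most $(CDS)^{n_0}$ patterns in $\{-,0,+\}^S$ (Warren, 1968; Matoušek, 2002, Theorem 6.2.1).

### B.1 Covering the measured subspaces

A *contraction* of $X\in(\mathbb R^d)^{\otimes r}$ fills all but one slot with chosen vectors and returns the resulting vector. It measures the inner products of $X$ with $d$ product tensors. Let $\mathfrak F$ contain the orthogonal projectors onto all subspaces measured by $M$ contractions. Each has rank at most $Md$.

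**Lemma 5 (Covering).** *The family $\mathfrak F$ has a $d^{-r}$-net in operator norm with at most $\exp(CMd\lambda)$ members.*

*Proof.* Fix the open slots and a subset of the $Md$ product tensors that forms a basis of their span. There are at most $r^M2^{Md}$ choices. The basis matrix $A$ has entries of degree at most $r-1$ in $(r-1)Md$ variables.

Each entry of $A(A^\top A)^{-1}A^\top$ has the form $P_{ab}/P_0$, where $P_0=\det(A^\top A)>0$. Both polynomials have degree at most $2rMd$. Consider the signs of $P_{ab}-\tau P_0$ for every entry and every $\tau\in d^{-2r}\mathbb Z\cap[-1,1]$. There are at most $3d^{4r}$ polynomials, and hence at most $\exp(CMd\lambda)$ patterns.

Projectors with the same pattern differ by at most $d^{-2r}$ entrywise, and so by at most $d^{-r}$ in operator norm. Choose one projector for each realized pattern. ∎

### B.2 Every measured subspace misses half the candidates

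In this subsection, norms of individual tensors are Euclidean.

**Lemma 6 (Uniform near-orthogonality).** *Consider either of the following cases:*

- *(a) $d=\lceil K^{2/r}\rceil$ and $v=C(1/d+M\lambda/K)$;*
- *(b) $r=3$, $d=\lceil K/\sqrt M\rceil$ and $v=C\lambda^3M/d^2$.*

*There are unit vectors $a_{il}\in\mathbb R^d$, for $i\in[K]$ and $l\in[r]$, such that*

$$\sum_i|a_{il}^\top y|^r\le C(1+K/d^{r/2})\quad\text{for every }l\text{ and every unit }y.\tag{8}$$

*Moreover, with $x_i=a_{i1}\otimes\cdots\otimes a_{ir}$, every $\Pi\in\mathfrak F$ satisfies $\|\Pi x_i\|^2\le v$ for at least $K/2$ indices.*

*Proof.* Take independent standard Gaussian vectors $g_{il}$ and set $a_{il}=g_{il}/\|g_{il}\|$. In both cases $K^{1/r}\le d\le K$. Gaussian concentration, Chevet's inequality and Markov's inequality show that Eq. (8) and

$$\tfrac12\sqrt d\le\|g_{il}\|\le2\sqrt d,\qquad \frac1K\sum_ig_{il}g_{il}^\top\preceq CI\tag{9}$$

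hold for all indices with probability at least $0.9$.

Since $v\ge d^{-2r}$, it suffices to treat the net from Lemma 5, after enlarging $C$. Set $u=C_1(1+Md\lambda/K)$. For each projector in the net, we will define a failure event for each $i$. It depends only on $g_{i1},\dots,g_{ir}$ and has probability at most $24e^{-u}$. The probability that some projector has more than $K/4$ failures is then at most

$$\exp(CMd\lambda)\,2^K(24e^{-u})^{K/4}\le0.1,\tag{10}$$

provided $C_1$ is large enough.

**Case (a).** Let $x_i'=a_{i2}\otimes\cdots\otimes a_{ir}$. These independent unit tensors have second moment $I/d^{r-1}$, and $d^{r-1}\ge K$. With probability at least $0.9$, we therefore have $\|\sum_ix_i'x_i'^\top\|\le C\lambda$.

Define $B_iy=\Pi(y\otimes x_i')$, so that $\|B_i\|\le1$. Declare failure if $\|B_ig_{i1}\|>\|B_i\|_F+\sqrt{2u}$. This has probability at most $e^{-u}$. Also,

$$\sum_i\|B_i\|_F^2=\operatorname{Tr}\Big[\Pi\Big(I\otimes\sum_ix_i'x_i'^\top\Big)\Big]\le CMd\lambda.$$

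Discard the failures and the at most $K/4$ indices whose summand exceeds four times the average. Every remaining index satisfies $\|\Pi x_i\|^2\le C(Md\lambda/K+u)/d\le v$.

**Case (b).** Here $d\ge\sqrt M$ and $u\le C\lambda\sqrt M$. Regard a linear map $W$ on $(\mathbb R^d)^{\otimes3}$ as an array with one output index and three input slots. For $J\subseteq[3]$, let $W_J$ be the matrix whose columns are indexed by the slots in $J$ and whose rows contain all other indices.

Let $U_l$ project onto the right singular vectors of $\Pi_{\{l\}}$ whose squared singular values exceed $d\sqrt M$. Since $\|\Pi\|_F^2\le Md$, its rank is at most $\sqrt M$. Decompose $\Pi$ into the eight maps

$$W=\Pi(Q_1\otimes Q_2\otimes Q_3),\qquad Q_l\in\{U_l,I-U_l\}.$$

Write $G_i=g_{i1}\otimes g_{i2}\otimes g_{i3}$.

First suppose that two slots, say 1 and 2, use $U_l$. Equation (9) and Cauchy–Schwarz give

$$\frac1K\sum_i\|WG_i\|\le\frac{2\sqrt d}K\sum_i\|U_1g_{i1}\|\,\|U_2g_{i2}\|\le C\sqrt{Md}.\tag{11}$$

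In each of the other four maps, two slots use $I-U_l$. Relabel them as 2 and 3. Applying projectors to the other slots cannot increase a Frobenius norm, so $\|W_{\{l\}}y\|\le\|\Pi_{\{l\}}Q_ly\|$. Hence

$$\|W_{\{2\}}\|^2,\ \|W_{\{3\}}\|^2\le d\sqrt M,\qquad \|W_J\|^2\le d\ \ \text{if }|J|=2,\qquad \|W_{[3]}\|\le1.\tag{12}$$

The middle bound holds because $W_J$ then stacks $d$ matrices of norm at most one.

Consider matrices $B_j$ with dimensions at most $d^6$. The function $g\mapsto\|\sum_jg_jB_j\|$ has Lipschitz constant at most $\|\sum_jB_jB_j^\top\|^{1/2}$. The Gaussian matrix bound and concentration give, with probability at least $1-e^{-u}$,

$$\Big\|\sum_jg_jB_j\Big\|\le C\sqrt\lambda\,\Big(\Big\|\sum_jB_j^\top B_j\Big\|^{1/2}+M^{1/4}\Big\|\sum_jB_jB_j^\top\Big\|^{1/2}\Big).\tag{13}$$

The first norm on the right is obtained by moving $j$ into the row index. The second is obtained by moving $j$ into the column index.

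View $WG_i$ as a one-column matrix. Apply Eq. (13) to $g_{i3}$, conditionally on the other vectors, and then to $g_{i2}$ in both resulting terms. Of the four terms obtained, the one with no column slots is $\|W_{\{1\}}g_{i1}\|$. Keep that term, and apply Eq. (13) to $g_{i1}$ in the other three. Except with probability $6e^{-u}$,

$$\begin{aligned}\|WG_i\|&\le C\lambda^{3/2}\Big(\|W_{\{1\}}g_{i1}\|+\sum_{J\not\subseteq\{1\}}M^{|J|/4}\|W_J\|\Big)\\ &\le C\lambda^{3/2}\big(\|W_{\{1\}}g_{i1}\|+\sqrt{Md}\big).\end{aligned}\tag{14}$$

The last line uses Eq. (12) and $M^{3/4}\le\sqrt{Md}$. Declare failure if Eq. (14) fails for any of the four maps. This has probability at most $24e^{-u}$, as required by Eq. (10).

The retained term is controlled on average by Eq. (9):

$$\frac1K\sum_i\|W_{\{1\}}g_{i1}\|\le C\|W\|_F\le C\sqrt{Md}.\tag{15}$$

For each $i$, add the eight quantities averaged in Eqs. (11) and (15). At most $K/4$ of these sums exceed four times their average. Discard those indices and the failures. Every remaining index has $\|\Pi G_i\|\le C\lambda^{3/2}\sqrt{Md}$. Dividing by $\|G_i\|\ge d^{3/2}/8$ gives $\|\Pi x_i\|^2\le v$.

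In both cases, the required events hold together with positive probability. ∎

### B.3 Hiding one sign per candidate

Fix the vectors from Lemma 6. Draw a standard Gaussian tensor $N$ and independent uniform signs $\theta_j$, and set

$$X=N/\sqrt d+\delta\sum_j\theta_jx_j.$$

**Lemma 7 (Adaptive estimation).** *Suppose that $192\le\delta^2d\le1/(100v)$. Any estimates $\hat c_i$ based on $M$ adaptive contractions satisfy*

$$\frac1K\sum_i\Pr\big(|\hat c_i-\langle X,x_i\rangle|\ge\delta/2\big)\ge\frac1{16}.$$

*Proof.* Condition on the algorithm's random choices. Split its contractions into scalar measurements, apply Gram–Schmidt and omit redundant measurements. It then observes $\langle X,o_s\rangle$ for orthonormal tensors $o_s$, each determined by earlier answers. Given $\theta$ and those answers, $\xi_s=\langle N,o_s\rangle$ is standard Gaussian. Define

$$V_i=\sum_s\langle x_i,o_s\rangle^2,\qquad Y_i=\sum_s\langle x_i,o_s\rangle\xi_s.$$

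Lemma 6 gives $V_i\le v$ for at least half of the indices on every transcript. Stop the martingale defining $Y_i$ just before its predictable variance would exceed $v$. Chebyshev's inequality gives

$$\Pr\big(V_i\le v,\ |Y_i|>2\sqrt v\big)\le1/4.$$

Now reveal all signs except $\theta_i$. Flipping $\theta_i$ changes the standardized residual $\xi_s$ to $\xi_s+2\delta\sqrt d\,\theta_i\langle x_i,o_s\rangle$. The absolute posterior log odds between the two signs are therefore

$$\big|2\delta\sqrt d\,\theta_iY_i+2\delta^2dV_i\big|.$$

This quantity is determined by the transcript and the revealed signs. It is below $1/2$ whenever $V_i\le v$ and $|Y_i|\le2\sqrt v$, and so with probability at least $1/4$ on average over $i$. When it is below $1/2$, each sign has posterior probability above $1/3$. Every rule for guessing $\theta_i$ thus errs with average probability at least $1/12$.

Consider the guess $\operatorname{sign}(\hat c_i-\delta\sum_{j\ne i}\theta_j\langle x_j,x_i\rangle)$. It is correct if both $|\hat c_i-\langle X,x_i\rangle|$ and $|\langle N,x_i\rangle|/\sqrt d$ are below $\delta/2$. The second condition fails with probability at most $4/(\delta^2d)\le1/48$. Subtracting this from $1/12$ proves the claim. ∎

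### B.4 Proof of Theorem 3

**Parameters.** Put $M=rk^{r-1}m\le CK/\lambda^2$. Use case (b) of Lemma 6 for part 1 and case (a) for part 2. In both cases, $v\to0$ and $d\to\infty$ as $K\to\infty$, uniformly in $m$. Hence

$$\delta^2=\min\{1,\ 1/(100dv)\}$$

satisfies the hypothesis of Lemma 7 for large $K$. In case (b), $\delta\ge c\,\psi(m\lambda^2)$. In case (a), $\delta^2\ge c\min\{1,K^{1-2/r}/(m\lambda)\}$.

By Hölder's inequality and Eq. (8), the planted part of $X$ has multilinear norm at most $C\delta(1+K/d^{r/2})$. This is bounded in case (a), because $d^{r/2}\ge K$. It is also bounded in case (b), because $K/d^{3/2}\le\sqrt{M/d}$ and $\delta\le C\sqrt{d/M}$. The Gaussian norm bound now gives $\|X\|\le C_2$ with probability at least $31/32$.

Combining this with Lemma 7, the estimation error is at least $\delta/2$ and $\|X\|\le C_2$ with average probability at least $1/32$. Every algorithm using $M$ contractions therefore has MAE at least $\delta/64$ on some fixed $X$ with $\|X\|\le C_2$.

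**The training problem.** Write $w=(s,y_1,\dots,y_r)\in\mathbb R\times(\mathbb R^d)^r$. Fix a smooth compactly supported function $\chi$ equal to one near zero. For $\|X\|\le C_2$, start at $w_0=0$ and define

$$\begin{aligned}F(w)&=\tfrac14\|w\|^2-c_1\chi(\|w\|^2)\,s\,X(y_1,\dots,y_r),\\ D_i(w)&=-r^{-1/2}\sum_la_{il}^\top y_l,\qquad L_Q(w)=s.\end{aligned}\tag{16}$$

The derivatives of $\chi(\|w\|^2)sX(y_1,\dots,y_r)$ through order $k$ have norm at most $C$, independently of $d$. For small $c_1$, the instance is therefore admissible and $\nabla^2F\succeq I/4$.

Consider a query at $w$ with directions $u_1,\dots,u_{j-1}$. By the product rule, its answer is determined by contractions in which each filled slot $l$ receives block $l$ of one of these $j$ vectors. There are at most $rk^{r-1}$ such contractions. Thus $M$ contractions simulate $m$ queries at arbitrary points.

**The coefficient.** Near zero, the gradient of the hidden term is $O(\|w\|^r)$. Let $\beta_0=0$ and $\beta_{t+1}=(1-\eta/2)\beta_t+\eta$. For small $\alpha$, induction in Eq. (1) gives

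$$y_{l,t}=\alpha\beta_tr^{-1/2}a_{il}+O(\alpha^2),\qquad s_{t+1}=(1-\eta/2)s_t+\eta c_1X(y_{1,t},\dots,y_{r,t}).$$

Consequently,

$$f_i(\alpha)=c_1r^{-r/2}\kappa\,\langle X,x_i\rangle\,\alpha^r+O(\alpha^{r+1}),\qquad \kappa=\eta\sum_{t<T}(1-\eta/2)^{T-1-t}\beta_t^r.\tag{17}$$

Since $(1-\eta/2)^T\ge1/2$, we have $\beta_t\ge\eta t/2$. At least $T/3$ indices satisfy $T/2\le t<T$, so $\kappa\ge4^{-r}/6$. Hence $f_i^{(r)}(0)$ equals $\langle X,x_i\rangle$ times a known factor that is at least $c$. Estimating these coefficients has worst-case MAE at least $c\delta$, which proves both parts. ∎

### B.5 Proof of Corollary 4

Proposition 1 and Taylor's theorem give

$$\Delta_i=\gamma f_i'(0)+\tfrac12\gamma^2f_i''(0)+\tfrac16\gamma^3f_i'''(0)+O(\gamma^4).$$

Substituting the exact first coefficient and the estimates from Theorem 2 proves the upper bound.

For the lower bound, use Eq. (16) with $r=2$ and with $r=3$. Equation (17) shows that all coefficients below order $r$ vanish. When $r=2$, changing the signs of $\alpha$, $y_1$ and $y_2$ preserves $F+\alpha D_i$. Hence $f_i$ is even and its third coefficient also vanishes. In both cases,

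$$\Delta_i=\gamma^rf_i^{(r)}(0)/r!+O(\gamma^4).$$

A predictor with MAE $\varepsilon$ therefore estimates these coefficients with MAE at most $C(\varepsilon+\gamma^4)/\gamma^r$. Appendix B.4 gives both $\varepsilon+\gamma^4\ge c\gamma^2(m\lambda)^{-1/2}$ and $\varepsilon+\gamma^4\ge c\gamma^3\psi(m\lambda^2)$. Averaging these inequalities proves the claim. ∎

## C SCOPE OF THE BOUNDS

The errors are measured on the scale set by the derivative bounds. Other values of those bounds or of $\eta T$ change the constants in Theorem 2, which can grow exponentially with $\eta T$. The upper bound charges $O(T)$ queries per sweep, while the lower bound counts individual queries. They determine the dependence on $K$ and $\varepsilon$ up to logarithms, but leave the optimal dependence on $T$ open.

The lower bound treats the training objective as a black box. An algorithm that exploits a particular architecture may do better. We report no experiments, and the asymptotic saving does not imply a speedup for small candidate sets.
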